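# Honest Subject-Specific Survival Inference Without Smoothness or Finite Support

Claude

*Autonomous unpublished manuscript*

## Abstract

With continuous covariates, distribution-free confidence intervals for an individual's event probability cannot shrink. We show that one nonzero proportional effect removes this obstruction. Let the log-hazard be $\theta_o^\top Z+g_o(t,X)$, where $g_o$ is only measurable and bounded and $X$ has any distribution. Suppose that the treatment and censoring mechanisms are known to a stated accuracy. We construct a finite-sample upper confidence bound for the error $\epsilon$ of any fitted cumulative hazard, and from it an honest interval for a new subject's survival probability. With known mechanisms, its expected length has order $\epsilon+n^{-1/6}$ for a binary treatment and $\epsilon+n^{-1/4}$ for a dose with at least three levels, whenever $\theta_o\ne0$. Matching lower bounds give the optimal length for every design and every accuracy of the mechanisms. At $\theta_o=0$, no honest interval shrinks. We also obtain sharp rates for simultaneous bands and determine the cost of allowing nonproportional nuisance effects.

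*Keywords:* Black-box learning, Distribution-free inference, Frailty, Individual risk, Partially linear model.

## 1. Introduction

Deep survival models produce a curve for each patient. Zhong, Mueller and Wang (2022) combined a neural risk score with a linear effect under proportional hazards (PH). The FLEXI–Haz model of Ben Arie and Gorfine (2025) keeps proportionality only for the primary covariates $Z$:
$$
h_o(t\mid X,Z)=\exp\{\theta_o^\top Z+g_o(t,X)\}.\tag{1.1}
$$
They construct asymptotic intervals for the survival probability of a new subject when $X$ has fixed finite support and $g_o$ belongs to a composite Hölder class. They leave general covariate distributions open. Their conditional extension requires a square-integrable representer of evaluation at the new covariate value. No such representer exists when $X$ is nonatomic and $g_o$ is unrestricted. Ghosal, Meng and Li (2026) treat continuous covariates in a deep Cox model, under compositional smoothness and conditions that make the network's bias negligible.

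Some assumption of this kind would seem unavoidable. Barber (2020) showed that distribution-free intervals for a conditional probability do not shrink when the covariates are nonatomic. Lee and Barber (2021) showed that shrinking requires an effective support size $o(n^2)$. Müller, Luo and Barber (2025) proved related limits on certifying a fitted model. The nearly assumption-free tests of Liu, Mukherjee and Robins (2020) can detect a large nuisance bias, but cannot confirm a small one.

We show that model (1.1) escapes these limits. The error of a fitted hazard acts as a frailty. A frailty depletes high-risk subjects faster in the treatment groups with larger hazards, and the resulting difference between groups measures the *squared* error of the fit.

That regressors identify a frailty, through behavior near time zero, goes back to Elbers and Ridder (1982). See Ridder and Woutersen (2003) for estimation and Effraimidis (2016) for time-varying frailty. Second-order expansions in the frailty underlie the specification tests of Lancaster (1985). We turn these ideas into a finite-sample upper bound on an arbitrary time-varying error.

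### 1.1 Contribution 1: Certifying an Arbitrary Learner

Our first contribution is a procedure that accepts any bounded fit $\widehat g$. It returns an upper confidence bound for the error of the fit, a confidence set for $\theta_o$, and survival intervals and bands. Coverage holds at every sample size and is marginal over the new subject. The accuracy of the fit affects only the lengths. The last step, from a mean squared error bound to an interval, follows Lee and Barber (2021), who obtain their bound from repeated covariate values. We need no repeats.

Besides (1.1), we assume a known bound on $|g_o|$ and a known bound $\rho$ on the error of the treatment and censoring weights. The weight assumption is absent from Ben Arie and Gorfine (2025). We prove that it cannot be dropped once $g_o$ is unrestricted.

### 1.2 Contribution 2: Sharp Rates

Our second contribution is to show that the optimal length is governed by the shape of $z\mapsto e^{\theta_o^\top z}$ on the support of $Z$. For known mechanisms, nonatomic $X$ and a sufficiently accurate learner, the exact orders are as follows.

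| Relative risk on the support | Example | Survival interval | Band over time | Set for $\theta_o$ |
|---|---|---|---|---|
| Constant | $\theta_o=0$ | $1$ | $1$ | – |
| Affine, nonconstant | Two arms | $n^{-1/6}$ | $n^{-1/9}$ | $n^{-1/3}$ |
| Not affine | Three doses | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-1/2}$ |

One procedure attains all these rates, and its constants do not depend on the dimension of $X$. The proportional effect plays the role that a known error variance plays for the confidence balls of Li (1989).

## 2. Model Formulation

Rescale follow-up to $[0,1]$. Let $U$ be the event time and $C\le1$ the censoring time. We observe $(T,\Delta,X,Z)$, where $T=U\wedge C$ and $\Delta=\mathbf 1(U\le C)$. Put $Y(t)=\mathbf 1(T\ge t)$ and $N(t)=\Delta\mathbf 1(T\le t)$.

The covariate $X$ takes values in a standard Borel space. The data are $3n$ independent observations, split into three equal folds with empirical means $\mathbb P_1,\mathbb P_2,\mathbb P_3$. The new subject $(X_0,Z_0)$ is an independent draw from the covariate distribution.

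Write $r_\vartheta(z)=e^{\vartheta^\top z}$, $\lambda_o=e^{g_o}$ and $\Lambda_o(t,x)=\int_0^t\lambda_o(u,x)\,du$. The target is
$$
S_o(t\mid X_0,Z_0)=\exp\{-r_{\theta_o}(Z_0)\Lambda_o(t,X_0)\}.
$$

### 2.1 The Learner

The fit $\widehat g$ is obtained from separate data and is treated as fixed. Define $\widehat\lambda$ and $\widehat\Lambda$ from it as above. Its error is
$$
\xi(t,x)=\Lambda_o(t,x)-\widehat\Lambda(t,x),\qquad
\epsilon_t=\sup_{u\le t}\{E\xi(u,X)^2\}^{1/2},\qquad \epsilon=\epsilon_1 .
$$

### 2.2 The Design

Fix a probability measure $\nu$ on $\mathbb R^p$ with compact support $\mathcal Z$ and nonsingular covariance $\Sigma$. In a randomized trial, $\nu$ can be the assignment distribution. Let $\pi(z\mid x)$ be the density of $Z$ given $X=x$ with respect to $\nu$, and let $G(t\mid x,z)=\Pr(C\ge t\mid x,z)$. The analyst supplies a weight $w(t,x,z)$ approximating $1/(\pi G)$ to an accuracy $\rho$, defined in Section 4.1.

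Let $e_\vartheta$ be the residual of $r_\vartheta$ after projection in $L_2(\nu)$ onto the affine functions of $z$. Set
$$
v(\vartheta)=\operatorname{Var}_\nu(r_\vartheta),\qquad \kappa(\vartheta)=\nu(e_\vartheta^2).
$$
Both functions are continuous. We have $v(\vartheta)>0$ exactly when $\vartheta\ne0$, and $\kappa(\vartheta)>0$ exactly when $r_\vartheta$ is not affine on $\mathcal Z$. The parameter space is $\Theta=\{\|\vartheta\|\le M\}$, and $D$ denotes the known bound on $|g_o|$.

## 3. The Certification Procedure

### 3.1 Bounding the Errors in $(\theta_o,g_o)$

Define the residual process
$$
R_\vartheta(t)=\int_0^t w(u,X,Z)\,e^{r_\vartheta(Z)\widehat\Lambda(u,X)}
\Big\{Y(u)\widehat\lambda(u,X)\,du-\frac{dN(u)}{r_\vartheta(Z)}\Big\}.
$$
To see its purpose, suppose that $Z\sim\nu$ independently of $X$, that $w=1$, and that nobody is censored before time 1. Then
$$
E\{R_{\theta_o}(t)\mid X,Z\}=\psi\{r_{\theta_o}(Z),\xi(t,X)\},\qquad \psi(r,y)=\frac{e^{-ry}-1}{r}.
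$$
The function $\psi$ increases in $r$ at a rate comparable to $y^2$, whatever the sign of $y$. The covariance of $r_{\theta_o}(Z)$ and $R_{\theta_o}(t)$ is therefore comparable to $v(\theta_o)E\xi(t,X)^2$. An error in the coefficient can mask this covariance, so we first need an honest bound on that error.

Put
$$
\delta_{n,1}=n^{-1/3}+\rho,\qquad \delta_{n,2}=n^{-1/2}+\rho^2 .
$$
The constants $c_0$ and $L$ below are those of Theorem 1.

**Step 1: early events.** Let $s_1=n^{-1/3}$, $A=w(T,X,Z)N(s_1)/s_1$ and $\bar Z=(1,Z^\top)^\top$. Choose $(\widetilde l,\widetilde\theta)$ to minimize
$$
\big\|\mathbb P_1(\bar ZA)-e^l\nu(\bar Zr_\vartheta)\big\|\quad\text{over }(l,\vartheta)\in[-D,D]\times\Theta .
$$
Set $d_1=L\delta_{n,1}$.

**Step 2: refinement.** Let $\widetilde\kappa=\kappa(\widetilde\theta)$. If $\widetilde\kappa=0$, set $d_2=\infty$. Otherwise put $s=c_0\widetilde\kappa$ and
$$
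Q_2=\sup_{t\le s}\big|\mathbb P_2\{e_{\widetilde\theta}(Z)R_{\widetilde\theta}(t)\}\big|,\qquad d_2=L\widetilde\kappa^{-3}(Q_2+\delta_{n,2}).
$$
Let $\check\theta$ be the projection onto $\Theta$ of
$$
\widetilde\theta-\frac{\mathbb P_2\{\Sigma^{-1}(Z-\nu Z)R_{\widetilde\theta}(s)\}}{\mathbb P_2\widehat\Lambda(s,X)} .
$$
Let $(\widehat\theta,\widehat d)$ be whichever of $(\widetilde\theta,d_1)$ and $(\check\theta,d_2)$ has the smaller radius.

**Step 3: certificate.** With $\widehat v=v(\widehat\theta)$ and the convention $1/0=\infty$, set
$$
Q_3=\sup_{t\le1}\big|\mathbb P_3[\{r_{\widehat\theta}(Z)-\nu r_{\widehat\theta}\}R_{\widehat\theta}(t)]\big|,\qquad
\widehat\epsilon^{\,2}=\min\big\{e^{2D},\ \widehat v^{-2}(LQ_3+\widehat d+L\delta_{n,2})\big\}.
$$

### 3.2 Inference for the Survival of a New Subject

Let $\widehat{\mathcal C}=\{\vartheta\in\Theta:\|\vartheta-\widehat\theta\|\le\widehat d\}$. For $q\ge0$ define the interval
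$$
\mathcal I_q(t,x,z)=\big\{e^{-r_\vartheta(z)y}:\ \vartheta\in\widehat{\mathcal C},\ y\ge0,\ |y-\widehat\Lambda(t,x)|\le q\big\}.
$$
At level $1-\alpha$, the pointwise interval uses $q_1=(2/\alpha)^{1/2}\widehat\epsilon$. The band uses $q_2=(6e^D\widehat\epsilon^{\,2}/\alpha)^{1/3}$.

## 4. Finite-Sample Theory

### 4.1 Assumptions

Let $\mathbb Q=P_X\otimes\nu$. For functions of $(x,z)$, $\|\cdot\|$ is the $L_2(\mathbb Q)$ norm.

**A1.** $U$ and $C$ are independent given $(X,Z)$. Model (1.1) holds on $[0,1]$ with $\theta_o\in\Theta$ and a measurable $g_o$ satisfying $|g_o|\le D$.

**A2.** The fixed functions $\widehat g$ and $w$ are measurable, with $|\widehat g|\le D$ and $0\le w\le B$.

**A3.** The ratio $\omega=w\pi G$ is absolutely continuous in $t$, and for a known $\rho\in[0,1]$,
$$
\|\omega(0)-1\|^2+\int_0^1\|\partial_t\omega(t)\|^2dt\le\rho^2 .
$$

Known mechanisms with overlap give $\rho=0$. Suppose instead that $w=1/(\widehat\pi\widehat G)$, that $\pi$ and $1/\widehat\pi$ are bounded, and that the true and fitted censoring hazards are bounded. Then A3 asks for $L_2$ bounds on the errors of the propensity and of the censoring hazard.

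Let $\mathcal P$ be the set of models $(P_X,\pi,G,\theta_o,g_o)$ satisfying A1 and A3. A procedure is *honest* if it covers its target with probability at least $1-\alpha$ under every member of $\mathcal P$. The width of a band is the supremum over $t$ of its length.

### 4.2 Main Results

Proofs are in Appendix A.

**Theorem 1 (coverage).** *Assume A1–A3. There are constants $c_0$ and $L$, depending only on $(D,B,M,\nu,\alpha)$, such that for every $n\ge1$ and $t\in[0,1]$,*
$$
\begin{aligned}
&\Pr\big(\theta_o\in\widehat{\mathcal C}\text{ and }\epsilon\le\widehat\epsilon\,\big)\ge1-\alpha/2,\\
&\Pr\big\{S_o(t\mid X_0,z)\in\mathcal I_{q_1}(t,X_0,z)\text{ for all }z\in\mathcal Z\big\}\ge1-\alpha,\\
&\Pr\big\{S_o(u\mid X_0,z)\in\mathcal I_{q_2}(u,X_0,z)\text{ for all }u\le1,\ z\in\mathcal Z\big\}\ge1-\alpha .
\end{aligned}
$$

Coverage is simultaneous in $z$, so the theorem also gives intervals for the new subject's difference in survival between two treatments.

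To describe the lengths, define
$$
\delta_n=\begin{cases}
1,&\theta_o=0,\\
n^{-1/3}+\rho,&\theta_o\ne0,\ \kappa(\theta_o)=0,\\
n^{-1/2}+\rho^2,&\kappa(\theta_o)>0.
\end{cases}
$$

**Theorem 2 (length).** *Assume A1–A3. There is a constant $K$, depending only on $(D,B,M,\nu,\alpha,\theta_o)$, such that*
$$
E\widehat d+E\widehat\epsilon^{\,2}\le K(\epsilon^2+\delta_n),
$$
$$
E\sup_{t,x,z}|\mathcal I_{q_1}(t,x,z)|\le K(\epsilon+\delta_n^{1/2}),\qquad
E\sup_{t,x,z}|\mathcal I_{q_2}(t,x,z)|\le K(\epsilon^2+\delta_n)^{1/3}.
$$
*Moreover, $\widehat d\le L(n^{-1/3}+\rho)$ for every learner.*

A universally consistent learner now gives intervals that shrink for every bounded measurable $g_o$.

**Corollary 1.** *Let $X\in\mathbb R^d$ and $\rho=0$. Using $n$ further observations for training, one can construct an honest interval and an honest band whose expected widths tend to zero under every member of $\mathcal P$ with $\theta_o\ne0$.*

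## 5. Optimality of Subject-Specific Inference

### 5.1 Additional Assumption for the Lower Bounds

The lower bounds hold at any reference model $P_0\in\mathcal P$ of the following kind, at which the learner and the weights are exactly right.

**A4.** $P_X$ is nonatomic, $g_o=\widehat g$, $\sup|g_o|<D$, $\|\theta_o\|<M$ and $w\pi G=1$. If $\rho>0$, then $G$ is absolutely continuous on $[0,1]$, with hazard at least some $\mu_0>0$.

For $\bar\epsilon\in[0,1]$, let $\mathcal P(\bar\epsilon)$ contain the members of $\mathcal P$ with coefficient $\theta_o$ and $\epsilon\le\bar\epsilon$.

### 5.2 Lower Bounds

Proofs are in Appendix B.

**Theorem 3.** *Let $P_0$ satisfy A4, and fix $\alpha<1/2$ and $t\in(0,1]$. There is $c>0$, independent of $n$, $\rho$ and $\bar\epsilon$, with the following properties.*

*(a) Every honest interval $\mathcal I$ for $S_o(t\mid X_0,Z_0)$ satisfies*
$$
E_{P_0}|\mathcal I|\ge c\,\delta_n^{1/2},\qquad \sup_{P\in\mathcal P(\bar\epsilon)}E_P|\mathcal I|\ge c(\bar\epsilon+\delta_n^{1/2}).
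$$

*(b) If $\theta_o\ne0$, every honest set for $\theta_o$ has expected diameter at least $c\,\delta_n$ under $P_0$.*

*(c) If $\rho=0$, every honest band has expected width at least $c\,\delta_n^{1/3}$ under $P_0$. The supremum of its expected width over $\mathcal P(\bar\epsilon)$ is at least $c(\bar\epsilon^2+\delta_n)^{1/3}$.*

Theorems 2 and 3 show that the minimax interval length has order $\bar\epsilon+\delta_n^{1/2}$. The procedure attains it without knowing $\bar\epsilon$ or the regime. In particular, intervals cannot shrink if $\theta_o=0$ or if $\rho$ stays bounded away from zero.

### 5.3 The Cost of Nonproportional Nuisance Effects

Let $\mathcal P^{\rm PH}\subset\mathcal P$ be the partially linear Cox submodel, in which $g_o$ is a function of $t$ plus a function of $x$.

**Theorem 4.** *Suppose that $\widehat g$ also has this additive form. A modification of the procedure is honest over $\mathcal P^{\rm PH}$. For every $\theta_o\ne0$, its interval and its band have expected width at most $K(\epsilon+n^{-1/4}+\rho)$, and $E\widehat d\le K(\epsilon^2+n^{-1/2}+\rho^2)$. Parts (a) and (b) of Theorem 3 hold for $\mathcal P^{\rm PH}$ with $\delta_n=n^{-1/2}+\rho^2$.*

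In a two-arm trial with known mechanisms, allowing nonproportional nuisance effects therefore changes the optimal interval from $n^{-1/4}$ to $n^{-1/6}$. It changes the optimal band from $n^{-1/4}$ to $n^{-1/9}$.

## 6. Examples

**Designs.** With dummy-coded treatment arms, every function on $\mathcal Z$ is affine, so $\kappa=0$. For a scalar dose with at least three values, strict convexity gives $\kappa(\theta_o)>0$ whenever $\theta_o\ne0$. In a $2\times2$ factorial design with main effects only, $\kappa(\theta_o)>0$ exactly when both coefficients are nonzero.

**FLEXI–Haz as the learner.** Theorem 1 and Lemma 5 of Ben Arie and Gorfine (2025) state that, under their compositional assumptions, $\int_0^1\|\widehat g(t)-g_o(t)\|^2dt=O_p(\tau_n^2)$. Here $\tau_n$ is the compositional rate up to logarithms. This gives $\epsilon=O_p(\tau_n)$, and our intervals then have length $O_p(\tau_n+\delta_n^{1/2})$ with continuous $X$. If $\kappa(\theta_o)>0$ and $\tau_n+\rho=O(n^{-1/4})$, the set $\widehat{\mathcal C}$ has root-$n$ diameter without their score-stationarity assumption. Coverage persists if the compositional model is wrong or the optimization fails.

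**Unknown independent censoring.** Suppose that $w$ satisfies A3, but the analyst uses a fixed $\widehat w\in[0,B]$ with $\|\widehat w-w\|_\infty\le K_0n^{-1/2}$. The means in Lemmas 2 and 4 below change by $O(n^{-1/2})$, which can be added to the sampling errors. Theorems 1 and 2 thus remain valid, with constants that also depend on $K_0$. Kaplan–Meier weights from $n$ training observations have this accuracy with high probability when censoring is independent of all other variables (Bitouzé, Laurent and Massart, 1999). The exceptional probability is added to $\alpha$.

## 7. Discussion

A nonzero proportional effect allows the accuracy of individual survival predictions to be certified from data, with no smoothness in $t$ or $X$. The certificate depends on that proportionality being correct. It also depends on the bound $D$. If $V$ is positive stable with index $a<1$, the cumulative hazard $V\{r_{\theta_o}(z)\Lambda_o(t,x)\}^{1/a}$ produces the same observable law as (1.1), so unbounded heterogeneity can be invisible (Hougaard, 1986).

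Our constants are conservative, and we have not studied numerical performance. The length bounds are for fixed $\theta_o$ and do not describe the transitions between the three regimes. Optimality of the bands in model (1.1) is proved only for $\rho=0$.

## Appendix A. Proofs for Section 4

Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(D,B,M,\nu)$. Relative risks lie in a fixed compact subset of $(0,\infty)$. The function $\xi(\cdot,x)$ vanishes at zero and is $e^D$-Lipschitz, so $|\xi(t,x)|\le e^Dt$. Also $\delta_{n,1}^2\le2\delta_{n,2}\le2\delta_{n,1}$.

The first lemma converts the squared error into a covariance.

**Lemma 1.** *For $\vartheta\in\Theta$ and $|y|\le e^D$, $\ \operatorname{Cov}_\nu\{r_\vartheta,\psi(r_\vartheta,y)\}\asymp v(\vartheta)y^2$.*

*Proof.* Since $\psi(r,y)=-\int_0^ye^{-ru}du$, we have $\partial_r\psi(r,y)=\int_0^yue^{-ru}du\asymp y^2$ for both signs of $y$. Let $r,r'$ be independent copies of $r_\vartheta(Z)$ under $\nu$. The covariance equals $\frac12E[(r-r')\{\psi(r,y)-\psi(r',y)\}]$. Apply the mean value theorem. ∎

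The next lemma allows for errors in the coefficient and the weights.

**Lemma 2.** *Fix $\vartheta\in\Theta$ and a function $a$ on $\mathcal Z$ with $\|a\|_\infty\lesssim1$. Put $r=r_\vartheta$, $\beta=\theta_o-\vartheta$ and $b=\|\beta\|+\rho$. Uniformly in $t$,*
$$
E\{a(Z)R_\vartheta(t)\}=\mathbb Q[a\,\psi\{r,\xi(t)\}]+O(\|\beta\|+\rho\epsilon_t),\tag{A.1}
$$
$$
E\{a(Z)R_\vartheta(t)\}=\mathbb Q\big[a\{-\xi(t)+\tfrac12r\xi(t)^2-\widehat\Lambda(t)\beta^\top Z\}\big]+O(t\epsilon_t^2+b\epsilon_t+b^2).\tag{A.2}
$$

*Proof.* Write $r_o=r_{\theta_o}$. Given $(X,Z)$, the at-risk probability is $Ge^{-r_o\Lambda_o}$ and the event subdensity is $Gr_o\lambda_oe^{-r_o\Lambda_o}$. Hence
$$
E\{aR_\vartheta(t)\}=\mathbb Q\Big[a\int_0^t\omega\,d\Psi\Big],\qquad
\Psi=\frac{e^{r\widehat\Lambda-r_o\Lambda_o}-1}{r}=\psi(r,\zeta),
$$
where $\zeta=\xi+(e^{\beta^\top Z}-1)\Lambda_o$. Integration by parts gives
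$$
\int_0^t\omega\,d\Psi=\Psi(t)+\{\omega(t)-1\}\Psi(t)-\int_0^t\Psi(u)\,\partial_u\omega(u)\,du .
$$
By A3, $\|\omega(t)-1\|\le2\rho$ and $\int_0^1\|\partial_u\omega\|du\le\rho$. Also $|\Psi|\lesssim|\xi|+\|\beta\|$. Cauchy–Schwarz yields
$$
E\{aR_\vartheta(t)\}=\mathbb Q\{a\Psi(t)\}+O\{\rho(\epsilon_t+\|\beta\|)\}.
$$
Since $\zeta=\xi+O(\|\beta\|)$, this proves (A.1).

For (A.2), use $\psi(r,\zeta)=-\zeta+r\zeta^2/2+O(|\zeta|^3)$. At time $t$,
$$
\zeta=\xi+\widehat\Lambda\beta^\top Z+O(|\xi|\|\beta\|+\|\beta\|^2),\qquad
\zeta^2=\xi^2+O(|\xi|\|\beta\|+\|\beta\|^2),
$$
and $|\zeta|^3\lesssim t\xi^2+\|\beta\|^2$. Integrate with respect to $\mathbb Q$. ∎

**Lemma 3.** *For fixed $\vartheta$ and $a$ as in Lemma 2, and each fold $j$,*
$$
E\sup_{t\le1}|(\mathbb P_j-E)\{a(Z)R_\vartheta(t)\}|^2\lesssim n^{-1}.
$$
*The same bound holds for the process $\widehat\Lambda(t,X)$.*

*Proof.* Each process is a signed sum of at most four nondecreasing right-continuous processes with values in a fixed interval $[0,K]$. For independent copies $F_i$ of one such process, draw $\zeta_i$ with $\Pr(\zeta_i\le t\mid F_i)=F_i(t)/K$ for $t\le1$. By Jensen's inequality, the required moment is at most $K^2E\mathcal D^2$, where $\mathcal D$ is the Kolmogorov distance between the empirical and true laws of the $\zeta_i$. The inequality $\Pr(\mathcal D>x)\le2e^{-2nx^2}$ of Massart (1990) gives $E\mathcal D^2\le1/n$. ∎

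**Lemma 4.** *$E\|\widetilde\theta-\theta_o\|^4\lesssim\delta_{n,1}^4$.*

*Proof.* Define $l_o\in[-D,D]$ by $e^{l_o}=E\Lambda_o(s_1,X)/s_1$. Then
$$
E(\bar ZA)=\frac1{s_1}\int_0^{s_1}\mathbb Q(\bar Z\omega r_o\lambda_oe^{-r_o\Lambda_o})\,du
=e^{l_o}\nu(\bar Zr_o)+O(s_1+\rho).
$$
Since $EA^k\lesssim s_1^{1-k}$ for $k=2,4$,
$$
E\|(\mathbb P_1-E)\bar ZA\|^4\lesssim(ns_1)^{-3}+(ns_1)^{-2}\lesssim n^{-4/3}.
$$
The map $(l,\vartheta)\mapsto e^l\nu(\bar Zr_\vartheta)$ is the gradient of $\nu(e^{l+\vartheta^\top Z})$. This function is strongly convex on $[-D,D]\times\Theta$ because $\Sigma$ is nonsingular. The minimizing property therefore gives
$$
\|\widetilde\theta-\theta_o\|\lesssim\|\mathbb P_1(\bar ZA)-e^{l_o}\nu(\bar Zr_o)\|,
$$
and the claim follows. ∎

### Proof of Theorem 1

Put $b=\|\widetilde\theta-\theta_o\|+\rho$. Let $\eta_2$ be the sum of the uniform deviations of Lemma 3 on fold 2, for $\widehat\Lambda$ and for the processes $aR_{\widetilde\theta}$. Here $a$ ranges over $1$, $e_{\widetilde\theta}$, $r_{\widetilde\theta}-\nu r_{\widetilde\theta}$ and the coordinates of $\Sigma^{-1}(Z-\nu Z)$. Let $\eta_3$ be the uniform deviation of the process in Step 3. Expectations of residuals are conditional on the earlier folds. By Lemmas 3 and 4,
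$$
\mathcal V=1+\frac b{\delta_{n,1}}+\frac{\eta_2+\eta_3+b^2}{\delta_{n,2}}
\quad\text{satisfies}\quad E\mathcal V^2\lesssim1 .
$$

*The coefficient.* Suppose $\widetilde\kappa>0$. The function $e_{\widetilde\theta}$ is orthogonal to affine functions, and $\nu(e_{\widetilde\theta}r_{\widetilde\theta})=\widetilde\kappa$. Thus (A.2) gives, for $t\le s$,
$$
\big|E\{e_{\widetilde\theta}R_{\widetilde\theta}(t)\}-\tfrac12\widetilde\kappa\|\xi(t)\|^2\big|\le K_1(s\epsilon_s^2+b\epsilon_s+b^2).
$$
Choose $c_0\le1/(8K_1)$ with $c_0\sup_\Theta\kappa\le1$. By the arithmetic-geometric mean inequality, the right side is at most $\widetilde\kappa\epsilon_s^2/4+O(b^2/\widetilde\kappa)$. Taking suprema over $t\le s$ gives the first bound below, and the display itself gives the second:
$$
\epsilon_s^2\lesssim\widetilde\kappa^{-2}(Q_2+\eta_2+b^2),\qquad Q_2\lesssim\epsilon^2+b^2+\eta_2 .\tag{A.3}
$$

Next apply (A.2) to the coordinates of $\Sigma^{-1}(Z-\nu Z)$:
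$$
\mathbb P_2\{\Sigma^{-1}(Z-\nu Z)R_{\widetilde\theta}(s)\}
=-(\theta_o-\widetilde\theta)\,\mathbb P_2\widehat\Lambda(s,X)+O(\epsilon_s^2+b^2+\eta_2).
$$
We have $\widehat\Lambda(s,x)\ge e^{-D}s$, and projection onto $\Theta$ does not increase the error. Hence
$$
\|\check\theta-\theta_o\|\lesssim\widetilde\kappa^{-3}(Q_2+\eta_2+b^2)\le\mathcal Vd_2/L .
$$
Also $\|\widetilde\theta-\theta_o\|\le\mathcal Vd_1/L$, whatever the value of $\widetilde\kappa$. For the selected estimator, therefore,
$$
\|\widehat\theta-\theta_o\|\lesssim\mathcal V\widehat d/L .\tag{A.4}
$$

*The certificate.* Lemma 1 and (A.1) give
$$
\widehat v\epsilon^2\lesssim Q_3+\eta_3+\|\widehat\theta-\theta_o\|+\rho\epsilon,\qquad
Q_3\lesssim\epsilon^2+\rho^2+\|\widehat\theta-\theta_o\|+\eta_3 .\tag{A.5}
$$
Absorb the term $\rho\epsilon$ in the first inequality and use (A.4). This yields
$$
\epsilon^2\lesssim\widehat v^{-2}(Q_3+\eta_3+\|\widehat\theta-\theta_o\|+\rho^2)
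\lesssim\frac{\mathcal V}{L}\,\widehat v^{-2}(LQ_3+\widehat d+L\delta_{n,2}).
$$
We always have $\epsilon\le e^D$. So there is $K_2$ such that $K_2\mathcal V\le L$ implies both $\theta_o\in\widehat{\mathcal C}$ and $\epsilon\le\widehat\epsilon$. By Markov's inequality, a sufficiently large multiple $L$ of $\alpha^{-1/2}$ gives this event probability at least $1-\alpha/2$.

*The new subject.* With probability at least $1-\alpha/2$, $|\xi(t,X_0)|\le(2/\alpha)^{1/2}\epsilon$. A union bound proves the second assertion.

For the third, suppose that $|\xi(\cdot,x)|$ attains its maximum $m$ at $t^*$. Then $t^*\ge me^{-D}$, and $|\xi(t^*-u,x)|\ge m-e^Du$ for $0\le u\le me^{-D}$. Consequently
$$
\sup_t|\xi(t,x)|^3\le3e^D\int_0^1\xi(t,x)^2dt .\tag{A.6}
$$
Thus $E\sup_t|\xi(t,X_0)|^3\le3e^D\epsilon^2$, and Markov's inequality applies again. ∎

### Proof of Theorem 2

Constants may now also depend on $\alpha$ and $\theta_o$. By construction $\widehat d\le L\delta_{n,1}\le2L$ and $\widehat\epsilon\le e^D$. This proves the first bound when $\theta_o=0$, so suppose $\theta_o\ne0$. We claim that
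$$
E\widehat d^{\,2}\lesssim(\epsilon^2+\delta_n)^2.\tag{A.7}
$$
This is immediate if $\kappa(\theta_o)=0$. Otherwise, continuity of $\kappa$ and Lemma 4 give
$$
\Pr\{\widetilde\kappa<\kappa(\theta_o)/2\}\lesssim\delta_{n,1}^4\lesssim\delta_{n,2}^2 .
$$
Outside this event, (A.3) gives $\widehat d\le d_2\lesssim\epsilon^2+\mathcal V\delta_{n,2}$. This proves (A.7).

By (A.4) and Cauchy–Schwarz, $E\|\widehat\theta-\theta_o\|\lesssim\epsilon^2+\delta_n$. The same bound follows for $EQ_3$, by (A.5), and for $\Pr\{\widehat v<v(\theta_o)/2\}$, by continuity and Markov's inequality. Therefore
$$
E\widehat\epsilon^{\,2}\lesssim E(Q_3+\widehat d+\delta_{n,2})+\Pr\{\widehat v<v(\theta_o)/2\}\lesssim\epsilon^2+\delta_n .
$$
For every $\theta_o$, we have $|\mathcal I_q|\lesssim\widehat d+q$ uniformly in $(t,x,z)$. Jensen's inequality gives both length bounds. ∎

### Proof of Corollary 1

By Theorems 1 and 2, it suffices to find a learner satisfying A2 with $E\epsilon\to0$. Put $\mathcal L_\vartheta(y)=\nu(e^{-r_\vartheta y})$. Since $\rho=0$,
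$$
E\{w(t,X,Z)Y(t)\mid X\}=\mathcal L_{\theta_o}\{\Lambda_o(t,X)\}.
$$
Estimate this regression by averaging over cubes of side $n^{-1/(2d)}$. For each $t$, this estimator is $L_2$-consistent under every distribution (Györfi et al., 2002, Theorem 4.2).

Compute $\widetilde\theta$ from the training data. Clip the regression estimate to $\mathcal L_{\widetilde\theta}([0,e^D])$ and apply $\mathcal L_{\widetilde\theta}^{-1}$. On $[0,e^D]$, $\mathcal L_\vartheta$ has derivative bounded away from zero and is Lipschitz in $\vartheta$. Lemma 4 and dominated convergence give mean square consistency for $\Lambda_o$ in $L_2(dt\otimes P_X)$.

For each $x$, project the result in $L_2[0,1]$ onto the closed convex set $\{\int_0^\cdot\lambda:e^{-D}\le\lambda\le e^D\}$. This does not increase the error, and it defines a learner satisfying A2. Inequality (A.6) gives $E\epsilon\to0$. ∎

## Appendix B. Proofs for Section 5

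In the lower bounds, constants may depend on $P_0$, $t$ and $\alpha$.

A *latent model* keeps $P_X$ and gives each subject an unobserved variable $\zeta$, which may depend on $X$. It satisfies A1 with $(X,\zeta)$ in place of $X$, and has mechanisms $\pi'$ and $G'$. Call it *admissible* if $\omega'=w\pi'G'$ is absolutely continuous in $t$, with $|\omega'(0)-1|\le\rho/2$ and $|\partial_t\omega'|\le\rho/2$. Its targets are its coefficient and its survival function given $(X_0,\zeta_0,Z_0)$.

The first lemma adapts the randomization arguments of Barber (2020) and Lee and Barber (2021).

**Lemma 5.** *An honest procedure has coverage at least $1-\alpha$ under every admissible latent model. Suppose further that:*

1. *the laws of the data and $(X_0,Z_0)$ under that model and under $P_0$ are within $(1-2\alpha)/4$ in total variation;*
2. *the two targets always differ by at least $\ell$, in supremum norm for bands.*

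*Then the expected diameter or width under $P_0$ is at least $(1-2\alpha)\ell/2$.*

*Proof.* Write $\zeta=F(X,V)$, with $V$ uniform and independent of $X$. Partition the covariate space into $J$ cells of probability $1/J$. Draw independent uniforms $V_1,\dots,V_J$ and set $\zeta=F(x,V_j)$ on cell $j$. Every realization defines a member of $\mathcal P$.

When the $3n+1$ subjects lie in distinct cells, the averaged law of the data and target agrees with the latent model. The remaining event has probability at most $(3n+1)^2/J$. Letting $J\to\infty$ proves the first claim.

Let $\eta$ be the total variation distance. Under the latent model, both targets are covered with probability at least $1-2\alpha-\eta$. Under $P_0$, the diameter is therefore at least $\ell$ with probability at least $1-2\alpha-2\eta$. ∎

We use the time scale $y=\widehat\Lambda(t,x)\in[0,e^D]$, and a dot denotes $\partial_y$. At the fixed evaluation time, $y\ge e^{-D}t$. Write $r=r_{\theta_o}(z)$, so the cumulative hazard under $P_0$ is $ry$. Every alternative has cumulative hazard
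$$
H'=r'\{y+\chi(y)\},\qquad r'=e^{l'+\theta'^\top z},\tag{B.1}
$$
for a latent Lipschitz path $\chi$ with $\chi(0)=0$.

By A4, there is $a_0\in(0,1/4)$ such that A1 holds whenever $|\dot\chi|\le2a_0$ and $|l'|+\|\theta'-\theta_o\|\le a_0$. Cumulative hazards are bounded, so differences between them are comparable to differences in survival. Below, $\sigma$ and $\sigma'$ are independent symmetric signs unless stated otherwise.

**Lemma 6.** *Let $\chi$ be independent of $(X,Z,C)$, and leave $\pi$ and $G$ unchanged. Then (B.1) is admissible. The Kullback–Leibler divergence of $P_0$ relative to its observable law is, per observation,*
$$
O\Big(\sup_z\int_0^{e^D}(\bar r-r)^2dy\Big),\qquad \bar r=r'-\partial_y\log Ee^{-r'\chi(y)} .
$$

*Proof.* Here $\omega'=1$. After averaging over $\chi$, censoring is still independent and the hazard is $\bar r\widehat\lambda$. The function $\bar r$ is bounded above and away from zero. The divergence equals
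$$
E_{P_0}\int_0^1Y\widehat\lambda\,\{r\log(r/\bar r)-r+\bar r\}\,dt,
$$
and the term in braces is $O\{(\bar r-r)^2\}$. ∎

When $\rho>0$, small changes in the mechanisms can hide the latent variable exactly.

**Lemma 7.** *Let $\rho>0$ and let $f$ be continuously differentiable with $0<f\le a_0$. Put*
$$
m(y,z)=-\frac{1-r/r'}{f(y)},\qquad \Gamma=\frac{\dot m}{1-m^2}+r'f .
$$
*There is $c_1>0$ with the following property. If $|m|\le1/2$ and $|m(0,z)|+|\Gamma|\le c_1\rho$ throughout, then some admissible latent model has exactly the observable law of $P_0$. It has cumulative hazard (B.1) with $\chi(y)=\sigma\int_0^yf$, for a sign $\sigma$ that may depend on $Z$.*

*Proof.* Keep the law of $(X,Z)$, and give the sign $\sigma$ conditional mean $m(0,Z)$. Then
$$
\frac{\pi'}{\pi}=\frac{1+\sigma m(0,z)}{1+\sigma E\{m(0,Z)\mid X=x\}} .
$$
Define
$$
G'=G\,\frac{1+\sigma m(y,z)}{1+\sigma m(0,z)}\,e^{H'-ry}.
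$$
The identities $r=r'(1+fm)$ and $\sigma/(1+\sigma m)=(\sigma-m)/(1-m^2)$ give
$$
\partial_y\log(G'/G)=(\sigma-m)\Gamma .
$$
For small $c_1$, the bound $\mu_0$ in A4 makes $G'$ nonincreasing. It starts at one, so it is a censoring survival function, with the remaining mass placed at time 1. The ratio $\omega'=(\pi'/\pi)(G'/G)$ also satisfies the admissibility bounds for small $c_1$.

Given $(X,Z)$, the probability of having sign $\sigma$ and being at risk is $\frac12(1+\sigma m)Ge^{-ry}$. Summing over $\sigma$ gives at-risk probability $Ge^{-ry}$. The event subdensity is
$$
Ge^{-ry}\widehat\lambda\,r'(1+fm)=Ge^{-ry}\widehat\lambda\,r .
$$
Both agree with $P_0$, and together they determine the conditional law of $(T,\Delta)$. ∎

### Proof of Theorem 3

In Steps 1–5 we apply Lemma 5. The constant $c$ is taken small enough that A1 holds and that, by Pinsker's inequality, the total variation condition is met.

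*Step 1: zero coefficient.* If $\theta_o=0$, take $r'=1$ and $\chi(y)=\sigma a_0y+\log\cosh(a_0y)$. Then $Ee^{-\chi(y)}=1$, so the observable law is unchanged. Moreover, $|\chi(y)|\ge a_0y-\log\cosh(a_0y)$, which is positive and increasing for $y>0$. Intervals and bands therefore have expected width bounded away from zero.

*Step 2: the term $n^{-1/2}$.* Take $r'=r$ and $\chi(y)=\sigma ay$ with $a^2=cn^{-1/2}$. Then
$$
\bar r=r-ra\tanh(ray)=r+O(a^2).
$$
The divergence is $O(c^2/n)$, and the survival targets differ by order $n^{-1/4}$. For the coefficient, take $\chi=0$, $l'=0$ and $\|\theta'-\theta_o\|=cn^{-1/2}$.

*Step 3: the term $n^{-1/3}$.* Suppose that $\theta_o\ne0$ and $\kappa(\theta_o)=0$. Then $r(z)=u_0+u_1^\top z$ on $\mathcal Z$, with $u_1\ne0$. For $\delta=cn^{-1/3}$, set
$$
r'=re^{\delta r},\qquad \chi=\sigma\phi,\qquad \phi(y)=\min\{a_0y,\sqrt{2\delta y}\}.
$$
Because $r$ is affine, $r'$ has the form (B.1), with $l'=\delta u_0$ and $\theta'=\theta_o+\delta u_1$. We have $\phi^2=O(\delta)$ and $0\le\phi\dot\phi\le2\delta$. Therefore
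$$
\bar r=r'\{1-\dot\phi\tanh(r'\phi)\}=r+r^2(\delta-\phi\dot\phi)+O(\delta^2).\tag{B.2}
$$
The middle term is $O(\delta)$ and vanishes for $y>2\delta/a_0^2$. The divergence is thus $O(\delta^3)=O(c^3/n)$. The coefficients differ by order $\delta$, and the survival targets by order $\delta^{1/2}$.

*Step 4: the terms in $\rho$.* For any $\theta_o$, apply Lemma 7 with $f\equiv a=c\rho$ and $r'=re^{a^2z_1}$. Then $m=O(a)$, $\dot m=0$ and $\Gamma=O(a)$. The coefficients differ by order $\rho^2$, and the survival targets by order $\rho$.

In the affine case of Step 3, take instead
$$
\delta=c\rho,\qquad r'=re^{\delta r},\qquad f(y)=(a_0^{-2}+2y/\delta)^{-1/2}.
$$
Put $k=1-r/r'=\delta r+O(\delta^2)$. Then $m(0,z)=O(\delta)$, $m^2=O(\delta)$ and $\dot m=-kf/\delta$. It follows that
$$
\Gamma=f\Big\{r'-\frac{k}{\delta(1-m^2)}\Big\}=O(\delta),
$$
so Lemma 7 applies. Since $\int_0^yf\ge\sqrt{2\delta y}-\delta/a_0$, the survival targets differ by order $\rho^{1/2}$. The coefficients differ by order $\rho$.

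Steps 1–4 prove (b) and the first bound in (a).

*Step 5: bands.* Put $y_1=e^{-D}$. Let $V$ be independent of the signs, with a continuously differentiable density $f_V$ supported in $[y_1/3,2y_1/3]$. For $h\le y_1/6$, define
$$
\Xi_h(y)=a_0(h-|y|)_+,\qquad \gamma(y)=E\,\Xi_h(y-V)^2=\int\Xi_h(u)^2f_V(y-u)\,du .
$$
Then $\gamma$ and $\dot\gamma$ are $O(h^3)$ and vanish outside $[y_1/6,5y_1/6]$. Expanding the hyperbolic cosine and differentiating $f_V$ under the integral gives
$$
\partial_y\log E\cosh\{r'\Xi_h(y-V)\}=\tfrac12r'^2\dot\gamma+O(h^5).\tag{B.3}
$$

First take $r'=r$, $\chi=\sigma'\Xi_h(\cdot-V)$ and $h^3=cn^{-1/2}$. The divergence is $O(h^6)$. Every subject's time scale reaches $y=V$ before time 1, and there the targets differ by order $h\asymp n^{-1/6}$.

In the affine case, keep $r'$, $\phi$ and $\delta$ from Step 3. Take $h^3=c_2\delta$, with $c_2$ fixed so that $\gamma\le\phi^2/2$ for all small $\delta$. Set
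$$
\phi_1=(\phi^2-\gamma)^{1/2},\qquad \chi=\sigma\phi_1+\sigma'\Xi_h(\cdot-V).
$$
We have $\phi_1\dot\phi_1=\phi\dot\phi-\dot\gamma/2$. On the support of $\gamma$, $\dot\phi_1=O(\delta^{1/2})$, so $|\dot\chi|\le2a_0$ for small $\delta$. The terms in $\dot\gamma$ cancel by (B.3), and (B.2) holds with remainder $O(\delta^{5/3})$. The divergence is still $O(\delta^3)$.

At $y=V$, we have $|\chi|\ge a_0h-O(\delta^{1/2})$. For small $c$, the targets therefore differ by order $\delta^{1/3}\asymp n^{-1/9}$. This proves the first bound in (c).

*Step 6: the terms in $\bar\epsilon$.* Let $\bar\epsilon>0$. Take $r'=r$ and $\chi(y)=c\bar\epsilon\sigma y$. Every member of $\mathcal P$ built in the proof of Lemma 5 then lies in $\mathcal P(\bar\epsilon)$.

Under the latent model, the new subject's sign is independent of everything the procedure sees. The two possible targets differ by at least some $\ell\asymp\bar\epsilon$. An interval shorter than $\ell$ has conditional coverage at most $1/2$. Its length is therefore at least $\ell$ with probability at least $1-2\alpha$. For large $J$, some constructed member gives this event probability at least $(1-2\alpha)/2$.

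For bands, use $\chi=\sigma'\Xi_h(\cdot-V)$ with $h^3=c\bar\epsilon^2$, and condition also on the new subject's $V$. For a constructed member, $\|\xi(u)\|^2$ has mean $O(h^3)$ and variance $O(1/J)$, and is uniformly Lipschitz in $u$. The member thus lies in $\mathcal P(\bar\epsilon)$ with probability tending to one as $J\to\infty$. The same argument gives width of order $\bar\epsilon^{2/3}$.

Since $P_0\in\mathcal P(\bar\epsilon)$, these bounds combine with the earlier ones to complete (a) and (c). ∎

### Proof of Theorem 4

*Lower bounds.* The alternatives in Step 2, the first part of Step 4 and the first part of Step 6 multiply $\widehat\lambda$ by a factor that does not depend on time. The models constructed from them lie in $\mathcal P^{\rm PH}$, which proves the lower bounds.

*Upper bounds.* Constants are again as in Appendix A. In Step 2 of the procedure, replace $\widetilde\kappa$ by $\widetilde v=v(\widetilde\theta)$, so that $s=c_0\widetilde v$, with $c_0\sup_\Theta v\le1$. For $t\le s$, the ratios
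$$
k(t)=\widehat\Lambda(t,x)/\widehat\Lambda(s,x),\qquad k_o(t)=\Lambda_o(t,x)/\Lambda_o(s,x)
$$
do not depend on $x$. Put $R^*(t)=k(t)R_{\widetilde\theta}(s)-R_{\widetilde\theta}(t)$, and redefine $Q_2=Q'^2+Q''$, where
$$
Q'=\sup_{t\le s}|\mathbb P_2R^*(t)|,\qquad Q''=\big|\mathbb P_2\{(r_{\widetilde\theta}-\nu r_{\widetilde\theta})R^*(s/2)\}\big|.
$$
We prove (A.3) with $\widetilde v$ in place of $\widetilde\kappa$.

Let $u=s\sup_{t\le s}|k_o(t)-k(t)|$. The identity
$$
\xi(t)=k(t)\xi(s)+\{k_o(t)-k(t)\}\Lambda_o(s)\tag{B.4}
$$
gives $u\lesssim\epsilon_s$ and $\epsilon_s\le\|\xi(s)\|+e^Du$. The term linear in $\beta$ cancels when (A.2) is applied to $R^*$:
$$
E\{aR^*(t)\}=\mathbb Q\Big[a\Big\{(k_o-k)(t)\Lambda_o(s)+\tfrac12r_{\widetilde\theta}\big(k(t)\xi(s)^2-\xi(t)^2\big)\Big\}\Big]+O(s\epsilon_s^2+b\epsilon_s+b^2).
$$
Taking $a=1$ gives
$$
u\lesssim Q'+\eta_2+\epsilon_s^2+b^2,\qquad Q'\lesssim\epsilon_s+b^2+\eta_2 .
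$$

Now take $a=r_{\widetilde\theta}-\nu r_{\widetilde\theta}$ and $t=s/2$. Here $k=k(s/2)$ is bounded away from 0 and 1. By (B.4), the main term is
$$
\tfrac12\widetilde v\{k(1-k)\|\xi(s)\|^2+O(u\epsilon_s)\}.
$$
Hence $Q''\lesssim\epsilon^2+b^2+\eta_2$. Using the bounds on $u$ and $\epsilon_s\le e^Ds$, we also obtain
$$
\widetilde v\epsilon_s^2\lesssim Q''+\eta_2+b^2+(Q'+b)\epsilon_s+s\epsilon_s^2 .
$$
The implied constant does not depend on $c_0$. For small $c_0$, the last term can be absorbed on the left, and the arithmetic-geometric mean inequality handles $(Q'+b)\epsilon_s$. Since $b$ and $\eta_2$ are bounded, both parts of (A.3) follow.

The remaining proofs of Theorems 1 and 2 now apply with $v$ in place of $\kappa$. Finally, (B.4) with $s=1$ gives
$$
\sup_t|\xi(t,x)|\le|\xi(1,x)|+2e^{2D}\epsilon .
$$
The band with radius $q_1+2e^{2D}\widehat\epsilon$ is therefore honest and has the stated width. ∎
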